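# Accelerated Coordinate Descent: Optimal Damping and Sharp Rate Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best rate constants of randomized coordinate descent, with independently sampled blocks, in the limit of many blocks. Let the block smoothness constants be $L_1,\dots,L_m$ and let $s=(\sum_i\sqrt{L_i})^{-1}$. For $\alpha$-strongly convex objectives, a discretization of Hamiltonian dynamics with damping $3\sqrt{\alpha/2}$ reduces the expected error by a factor $1-(\sqrt2-o(1))s\sqrt\alpha$ per step as $\alpha\to0$. Our main result is a matching lower bound: for $m\ge4$ equally smooth blocks, no method can replace $\sqrt2$ by more than $\sqrt{2m/(m-1)}$. In the convex case, the constant $2$ in the classical bound cannot be lowered below $2(1-1/m)$. Thus the gains of the triple momentum and optimized gradient methods disappear for coordinate descent. The hard objectives are regularized optimal stopping problems on a tree.

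## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^{d_1}\times\cdots\times\mathbb R^{d_m}}f(x),$$

where $f$ is $\alpha$-strongly convex and is $L_i$-smooth in the $i$-th block of variables. Randomized coordinate methods evaluate one randomly chosen block of the gradient in each step. They were first accelerated by Nesterov [2], and the method was refined in [3, 4, 5]. With

$$s=\Big(\sum_{i=1}^m\sqrt{L_i}\Big)^{-1},$$

the expected error after $N$ steps decays, for small $\alpha$, like

$$\exp\big(-(c+o(1))\,s\sqrt\alpha\,N\big).\tag{1}$$

The methods of [4, 5] give $c=1$. Hannah, Feng and Yin [6], building on [7], proved $c\le4$ for methods which sample independently and satisfy a span condition.

Siegel [1] obtains $c=1$ by discretizing Hamiltonian dynamics with step size $s$ and damping $2\sqrt\alpha$, the damping which is best for quadratics. A notable feature of his framework is that smoothness enters only through a sufficient decrease of the objective in each step. For full gradients, smoothness has more to offer. The triple momentum method [8] attains $c=2$, which is optimal [9]. In the convex case, the optimized gradient method [10] halves Nesterov's bound and is also optimal [11].

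This raises a question about the framework of [1]: does coordinate smoothness offer anything beyond sufficient decrease? Separable examples, such as the one in [6], cannot rule out a gain, because on them the triple momentum method can be run in each block. Park and Ryu [12] obtained coordinate methods which are optimal relative to a prescribed list of inequalities, but this does not exclude methods exploiting other inequalities.

We show that for many independently sampled blocks the answer is no, provided the damping is changed. For equal $L_i$, the results are as follows. Here $C$ is the best asymptotic constant in the convex bound $C\|x_0-x^*\|^2/(sN)^2$.

| Blocks | Best $c$ in (1) | Best $C$ |
|---|---|---|
| $m=1$, from [8–11] | $2$ | $1$ |
| $m=2$ | $\sqrt2\le c<1.83$ | $1.2<C\le2$ |
| $m\ge4$ | $\sqrt2\le c\le\sqrt{2m/(m-1)}$ | $2-2/m\le C\le2$ |
| $m\to\infty$ | $\sqrt2$ | $2$ |

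The bound $C\le2$ is from [4, 5]. To our knowledge, the other three bounds for $m\ge2$ are new. The last row also holds for unequal $L_i$ whenever $s\max_i\sqrt{L_i}\to0$.

The lower bounds allow any fixed sampling distribution, arbitrary query points and access to function values, provided the blocks have large dimension. For scalar coordinates we prove them under the usual support condition.

The paper is organized as follows. Section 2 recalls the relevant differential equation, and Section 3 discretizes it. Section 4 explains the idea of the lower bound, and Section 5 constructs the hard objectives. Sections 6 and 7 prove optimality in the strongly convex and convex cases, and Section 8 treats scalar coordinates. We close with the questions that remain open.

## 2 The Differential Equation

We first fix the class of objectives. Let $P_i$ be the orthogonal projection onto block $i$, and write $\nabla_if=P_i\nabla f$. We assume $m\ge2$ throughout.

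**Definition 1.** For $\alpha\ge0$, the class $\mathcal F_\alpha$ consists of the differentiable functions $f$ which have a minimizer $x^*$, for which $f-\frac\alpha2\|\cdot\|^2$ is convex, and which satisfy

$$\|\nabla_if(x+P_iy)-\nabla_if(x)\|\le L_i\|P_iy\|\qquad\text{for all }x,y,i.$$

For $\alpha>0$, consider the dynamics

$$\dot x=v,\qquad\dot v=-3\sqrt{\alpha/2}\;v-\nabla f(x).\tag{2}$$

This damping and its decay rate $\sqrt{2\alpha}$ are known from [13, 14], and [14] also treats stochastic gradients for overparameterized models. We recall the argument in terms of the shifted objective

$$h(x)=f(x)-f(x^*)-\frac\alpha2\|x-x^*\|^2,$$

a device used systematically in [15]. The function $h$ is convex and nonnegative, and $h(x^*)=0$.

Put $z=x+v/\sqrt{2\alpha}$ and

$$u=\nabla f(x)-\alpha(x-z)=\nabla h(x)+\alpha(z-x^*).$$

Then (2) reads $\dot x=\sqrt{2\alpha}(z-x)$, $\dot z=-u/\sqrt{2\alpha}$. The Lyapunov function

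$$E=h(x)+\alpha\|z-x^*\|^2\tag{3}$$

satisfies

$$\dot E=\sqrt{2\alpha}\,\big(\langle\nabla h(x),x^*-x\rangle-\alpha\|z-x^*\|^2\big)\le-\sqrt{2\alpha}\,E.$$

## 3 Discrete Stochastic Dynamics

We now discretize (2) using one block of the gradient per step. Set

$$\sigma_i=\sqrt{2L_i/\alpha-1},\qquad\tau=\frac2{\sum_j(1+\sigma_j)},\qquad p_i=\frac{\tau(1+\sigma_i)}2.$$

Starting from $z_0=x_0$, draw a block $i$ with probability $p_i$ in each step and put

$$\begin{aligned}
x_n'&=(1-\tau)x_n+\tau z_n,\\
z_{n+1}&=z_n-\frac1{\alpha\sigma_i}P_i\big(\nabla f(x_n')-\alpha(x_n'-z_n)\big),\\
x_{n+1}&=x_n'+\frac\tau{p_i}(z_{n+1}-z_n).
\end{aligned}\tag{4}$$

These lines correspond to the three operations of [1]. With $v_n=\tau(z_n-x_n)/s$, the first is a forward step in position. The second is a random change of velocity. The third moves block $i$ with step length asymptotic to $1/L_i$, and serves as the sufficient decrease update. Its form is borrowed from [16].

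**Theorem 1.** *Let $\alpha>0$ and $f\in\mathcal F_\alpha$, and let $E_n$ be the value of (3) at $(x_n,z_n)$. Then the scheme (4) satisfies $\mathbb E E_n\le(1-\tau)^nE_0$ and*

$$\mathbb Ef(x_n)-f(x^*)\le8(1-\tau)^n\big(f(x_0)-f(x^*)\big).$$

By concavity of the square root, $(1+\sigma_i)/2\le\sqrt{L_i/\alpha}$. Hence $\tau\ge s\sqrt\alpha$ for all parameters. As $\alpha\to0$ we have $\tau/(s\sqrt\alpha)\to\sqrt2$, so the scheme attains $c=\sqrt2$.

*Proof.* Write $b=z_n-x^*$ and $u=\nabla h(x_n')+\alpha b$. Comparing $x_n'$ with $(1-\tau)x_n+\tau x^*$ and using convexity gives

$$h(x_n')\le(1-\tau)h(x_n)+\tau\langle u,b\rangle-\tau\alpha\|b\|^2.\tag{5}$$

Let $t_i=\tau/p_i=2/(1+\sigma_i)$ and $\zeta=P_iu/(\alpha\sigma_i)$. In block $i$, the function $h$ is smooth with constant $L_i-\alpha=\alpha(\sigma_i^2-1)/2$. Therefore

$$h(x_{n+1})\le h(x_n')-t_i\alpha\sigma_i\|\zeta\|^2+t_i\alpha\langle b,\zeta\rangle+\frac{\alpha(\sigma_i^2-1)t_i^2}4\|\zeta\|^2.$$

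Add $\alpha\|z_{n+1}-x^*\|^2=\alpha\|b-\zeta\|^2$. The coefficient of $\alpha\|\zeta\|^2$ becomes

$$1-\frac{2\sigma_i}{1+\sigma_i}+\frac{\sigma_i-1}{\sigma_i+1}=0,$$

and the cross term becomes $-(2-t_i)\alpha\langle b,\zeta\rangle=-t_i\langle P_iu,b\rangle$. Together with (5), this gives

$$E_{n+1}\le(1-\tau)E_n+\tau\langle u-p_i^{-1}P_iu,\,b\rangle.$$

The last term has conditional mean zero, which proves the first claim.

For the second, define $\bar z_0=x_0$ and $\bar z_{n+1}=(1-\tau)\bar z_n+\tau z_n$. Induction in (4) shows that

$$P_ix_n=t_iP_iz_n+(1-t_i)P_i\bar z_n\qquad\text{for every }i.$$

Since $0<t_i\le1$, it follows that $\|x_n-x^*\|^2\le\|z_n-x^*\|^2+\|\bar z_n-x^*\|^2$. Hence

$$f(x_n)-f(x^*)\le E_n+\frac\alpha2\|\bar z_n-x^*\|^2.$$

Let $\nu=\sqrt{1-\tau}$. Minkowski's inequality and a second induction give

$$\big(\alpha\,\mathbb E\|\bar z_n-x^*\|^2\big)^{1/2}\le(1+\nu^{-1})\,\nu^n\sqrt{E_0}.$$

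As $\tau\le1/m\le1/2$, we have $1+\frac12(1+\nu^{-1})^2\le4$. Finally, $E_0\le2(f(x_0)-f(x^*))$ by strong convexity. ∎

## 4 Intuition Behind the Lower Bound

This section is only motivation and is not used in the proofs.

Suppose a method minimizes an $L$-smooth function over the span of the gradients it has seen. Successive gradients $g$ and $g^+$ are then orthogonal, and smoothness forces the objective to fall by at least

$$\frac{\|g\|^2+\|g^+\|^2}{2L}.$$

When the two norms are comparable, this is twice the sufficient decrease. This is where the optimal full-gradient methods gain.

In a coordinate step, the new gradient can avoid the block just updated. To exploit this, one might use a chain of directions in which consecutive members belong to different blocks. But each direction is then coupled to both its predecessor and its successor, and both couplings count toward its block smoothness constant.

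We therefore let the chain branch. When the gradient in one direction is removed, it reappears divided equally among all the other blocks. The coupling to the predecessor then contributes only a fraction $1/(m-1)$ of its curvature to each block. Under uniform independent sampling, each piece of the gradient still waits $m$ steps on average before it is found.

## 5 The Hard Objectives

We begin by specifying the methods to which the lower bounds apply.

**Definition 2.** A *randomized coordinate method* fixes a probability vector $p$ and draws blocks $i_1,\dots,i_N$ independently from it. In step $n$ it chooses a point $y_n$ and receives $f(y_n)$ and $\nabla_{i_n}f(y_n)$. It then returns a point $\hat x$. The points may be arbitrary measurable functions of the earlier answers, the sampled indices and additional randomness. The whole method, including $p$, may depend on $\alpha$, the $L_i$, $N$ and the dimensions.

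We take the starting point to be $x_0=0$.

### 5.1 A Stopping Problem on a Tree

Fix a set $I$ of $r\ge2$ blocks and a depth $K$. Let $\omega=(\omega_1,\omega_2,\dots)$ be a random sequence in which $\omega_1$ is uniform on $I$ and, given the past, $\omega_{k+1}$ is uniform on $I\setminus\{\omega_k\}$.

Let $\mathcal H$ be the space of random vectors $X=(X_1,\dots,X_K)$ such that $X_k$ depends only on $\omega_1,\dots,\omega_k$. Its inner product and block projections are

$$\langle X,Y\rangle=\mathbb E_\omega[X\cdot Y],\qquad(P_iX)_k=\mathbf 1\{\omega_k=i\}X_k.$$

Here the dot is the Euclidean product on $\mathbb R^K$.

A *word* is a possible value $w$ of $(\omega_1,\dots,\omega_k)$, with $1\le k\le K$. Let $e_w\in\mathcal H$ be the normalized indicator of this value, placed in the $k$-th entry. These vectors form an orthonormal basis of the finite-dimensional space $\mathcal H$, and $e_w$ lies in the block named by the last letter of $w$.

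The construction depends on $\alpha\ge0$, $0<\beta<1$, $\Lambda>0$ and positive numbers $\xi_k,\gamma_k$ for $1\le k\le K$. We regard $\xi=(\xi_1,\dots,\xi_K)$ also as a deterministic element of $\mathcal H$. Let $\mathbf e_k$ be the standard basis of $\mathbb R^K$, and put

$$q(g,g')=\sum_{j,l=1}^K\beta^{|j-l|}g_jg_l',\qquad G^k=\gamma_k\mathbf e_k-\alpha\sum_{j=k}^K\xi_j\mathbf e_j,\qquad G^{K+1}=0.$$

A *stopping rule* is a random probability vector $\lambda=(\lambda_1,\dots,\lambda_{K+1})$ in which $\lambda_k$ depends only on $\omega_1,\dots,\omega_k$. Set $G(\lambda)=\sum_k\lambda_kG^k$, so that

$$G(\lambda)_j=\gamma_j\lambda_j-\alpha\xi_j\sum_{k\le j}\lambda_k.\tag{6}$$

The vectors $G(\lambda)$ form a compact convex set $\mathcal G\subset\mathcal H$ containing $0$. The hard objective is

$$f(X)=\frac\alpha2\|X-\xi\|^2+h(X),\qquad h(X)=\max_{g\in\mathcal G}\Big\{\langle g,\xi-X\rangle-\frac\Lambda2\mathbb E_\omega q(g,g)\Big\}.\tag{7}$$

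Smoothing a maximum of affine functions also underlies the exact bounds of [9, 11]. The new ingredients here are the tree and the kernel $q$.

**Lemma 1.** *The function $h$ is convex and differentiable, and $h\ge0=h(\xi)$. In each block it is smooth with constant*

$$\ell=\frac{1+\beta^2/(r-1)}{\Lambda(1-\beta^2)}.$$

*Proof.* For $g\in\mathcal H$, let $S_0=0$ and $S_k=\beta S_{k-1}+g_k$, with $g_k=0$ for $k>K$. Summing a geometric series gives

$$q(g,g)=(1-\beta^2)\sum_{k\ge1}S_k^2.$$

Thus $q$ is positive definite, so $h\ge0=h(\xi)$. The function $h$ is convex as a maximum of affine functions. The maximizer $g(X)$ in (7) is unique, and hence $h$ is differentiable with $\nabla h(X)=-g(X)$.

By Cauchy–Schwarz,

$$g_k^2=(S_k-\beta S_{k-1})^2\le\Big(1+\frac{\beta^2}{r-1}\Big)\big(S_k^2+(r-1)S_{k-1}^2\big).$$

For $k\ge2$ and $i\in I$, the law of $\omega$ gives

$$(r-1)\,\mathbb E_\omega\big[\mathbf 1\{\omega_k=i\}S_{k-1}^2\big]=\mathbb E_\omega\big[\mathbf 1\{\omega_{k-1}\ne i\}S_{k-1}^2\big].$$

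Multiply the inequality by $\mathbf 1\{\omega_k=i\}$, take expectations and sum over $k$. Each $S_k^2$ is counted at most once, so

$$\|P_ig\|^2\le\ell\Lambda\,\mathbb E_\omega q(g,g).\tag{8}$$

Now let $X'-X$ lie in block $i$, and put $g=g(X')-g(X)$. Adding the optimality conditions of the two maximization problems gives

$$\Lambda\,\mathbb E_\omega q(g,g)\le-\langle g,X'-X\rangle\le\|P_ig\|\,\|X'-X\|.$$

With (8), this yields $\|P_ig\|\le\ell\|X'-X\|$. ∎

We next show that the gradient exposes the tree one level at a time. Put $B^k=G^k-G^{k+1}$. Explicitly,

$$B^k=(\gamma_k-\alpha\xi_k)\mathbf e_k-\gamma_{k+1}\mathbf e_{k+1},$$

where the last term is absent for $k=K$. The condition we need is

$$B^k\cdot\xi>\Lambda\,q(B^k,G^l)\qquad(1\le k\le K,\ 1\le l\le K+1).\tag{9}$$

Let $D$ be a set of words closed under taking nonempty prefixes. Write $V(D)=\operatorname{span}\{e_w:w\in D\}$, and let $\partial D$ be the set of words outside $D$ whose proper nonempty prefixes all lie in $D$. Also put $\phi=f-\frac\alpha2\|\cdot\|^2$, so that

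$$\nabla\phi(X)=-g(X)-\alpha\xi.\tag{10}$$

**Lemma 2.** *Assume (9). There is $\delta_0>0$ such that, for every such $D$, if $|\langle X,e_w\rangle|\le\delta_0$ for all $w\notin D$, then $\nabla\phi(X)\in V(D\cup\partial D)$.*

*Proof.* Choose a stopping rule with $G(\lambda)=g(X)$, and define the random variables

$$\Gamma_j=G^j\cdot(\xi-X)-\Lambda\,q(G^j,G(\lambda)).$$

Let $w\in\partial D$ have length $k$, and let $\Omega_w$ be the event that $\omega$ begins with $w$. For $k\le j\le K$,

$$\Gamma_j-\Gamma_{j+1}=\sum_l\lambda_l\big(B^j\cdot\xi-\Lambda q(B^j,G^l)\big)-B^j\cdot X.$$

By (9), the sum is bounded below by a positive constant. On $\Omega_w$, the last term involves only coordinates of $X$ outside $D$. For small $\delta_0$ we therefore have $\Gamma_k>\dots>\Gamma_{K+1}$ on $\Omega_w$.

Modify $\lambda$ on $\Omega_w$ by moving all the mass at indices greater than $k$ to index $k$. The result $\lambda'$ is a stopping rule, because $\lambda_k'=1-\sum_{j<k}\lambda_j$ there. The derivative of the maximand in (7) in the direction $\lambda'-\lambda$ is

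$$\mathbb E_\omega\Big[\mathbf 1_{\Omega_w}\sum_{j>k}\lambda_j(\Gamma_k-\Gamma_j)\Big].$$

It cannot be positive, so $\lambda_j=0$ on $\Omega_w$ for all $j>k$. By (6) and (10), $\nabla\phi(X)$ vanishes at every proper extension of $w$. Every word outside $D\cup\partial D$ is a proper extension of some $w\in\partial D$. ∎

### 5.2 The Speed of Exploration

Let $D_0=\emptyset$, and obtain $D_n$ by adding to $D_{n-1}$ the words of $\partial D_{n-1}$ that end in $i_n$. Take $\omega$ independent of the sampled blocks, and define

$$J_0=0,\qquad J_{n+1}=J_n+\mathbf 1\{i_{n+1}=\omega_{J_n+1}\}.$$

For $k\le K$, the prefix of $\omega$ of length $k$ lies in $D_n$ exactly when $k\le J_n$.

**Lemma 3.** *Let $\bar p=\frac1r\sum_{i\in I}p_i$. Then, for every $t>0$,*

$$\mathbb EJ_N\le N\bar p+1,\qquad\mathbb P(J_N\ge N\bar p+r+t)\le r^2N/t^2.$$

*Proof.* If $\bar p=0$, then $J_N=0$. Otherwise put

$$\Psi_n=J_n+\frac{r-1}{r\bar p}\,p_{\omega_{J_n+1}}.$$

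Condition on $i_1,\dots,i_n$ and $\omega_1,\dots,\omega_{J_n+1}$, and let $i=\omega_{J_n+1}$. With probability $p_i$, the counter increases and the awaited letter is replaced by a uniform element of $I\setminus\{i\}$. The conditional mean of $\Psi_{n+1}-\Psi_n$ is therefore

$$p_i\Big(1+\frac{r-1}{r\bar p}\Big(\frac{r\bar p-p_i}{r-1}-p_i\Big)\Big)=p_i\Big(2-\frac{p_i}{\bar p}\Big)\le\bar p.$$

Since $J_N\le\Psi_N$ and $\mathbb E\Psi_0\le1$, the first bound follows.

Moreover, $\Psi_0\le r$ and $|\Psi_{n+1}-\Psi_n|\le r$. Hence $J_N-N\bar p-r$ is bounded above by a centered martingale with variance at most $r^2N$. Chebyshev's inequality gives the second bound. ∎

### 5.3 Hiding the Tree

To handle arbitrary query points we embed $\mathcal H$ at random, in the manner of [17, 18]. We must do so without losing a constant factor in the smoothness.

**Lemma 4.** *Assume (9), that $\alpha+\ell<L_i$ for $i\in I$, and that $\alpha<L_i$ for all $i$. Given $N$ and $\varepsilon>0$, there is $d_0$ with the following property. If all blocks have dimension at least $d_0$, then for every randomized coordinate method there is $F\in\mathcal F_\alpha$, with minimum value $0$ and a minimizer $x^*$ of norm $\|\xi\|$, such that*

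$$\mathbb E\|\hat x-x^*\|^2\ge\mathbb E\inf_{X\in V(D_N)}\|X-\xi\|^2-\varepsilon.$$

*There is also such an $F$ with $\mathbb EF(\hat x)\ge\mathbb E\inf_{V(D_N)}f-\varepsilon$.*

*Proof.* For $i\in I$, embed $P_i\mathcal H$ in block $i$ by independent, uniformly random linear isometries. Let $U$ be their direct sum. By (10), $\phi$ is Lipschitz, with some constant $M>0$.

For $W>\|\xi\|$, define $\chi$ by $\chi(0)=0$ and $\chi'(t)=\min\{1,t_+/(MW)\}$, and set

$$\psi(y)=\phi(0)+2M\|y\|-3MW,$$

$$F_U(y)=\frac\alpha2\|y\|^2+\phi(U^Ty)+\chi\big(\psi(y)-\phi(U^Ty)\big).$$

The map $(t,t')\mapsto t+\chi(t'-t)$ is convex and nondecreasing in both arguments. Hence $F_U-\frac\alpha2\|\cdot\|^2$ is convex. The term containing $\chi$ vanishes for $\|y\|\le W$, and $\chi'=1$ for $\|y\|\ge4W$.

Along a unit direction in a block of $I$, the second derivative of $F_U$ is almost everywhere at most

$$\alpha+\ell+\frac{2M}W+\frac{(3M)^2}{MW}=\alpha+\ell+\frac{11M}W.$$

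In the other blocks the same bound holds without $\ell$. Fix $W$ so large that these bounds are at most $L_i$. Since $F_U(y)\ge f(U^Ty)\ge0$ and $F_U(U\xi)=0$, we have $F_U\in\mathcal F_\alpha$ with minimizer $x^*=U\xi$. Its gradient is

$$\nabla F_U(y)=\alpha y+\chi'\,\nabla\psi(y)+(1-\chi')\sum_w\langle\nabla\phi(U^Ty),e_w\rangle\,Ue_w.\tag{11}$$

Run the method with a modified oracle which, in step $n$, restricts the sum in (11) to $w\in D_n$. Write $y_{N+1}=\hat x$ and $n_0=\dim\mathcal H$.

Fix a word $w$. Condition on all the randomness of the method, including its indices, and on all $Ue_{w'}$ with $w'\ne w$. Then $Ue_w$ is uniform on the unit sphere of a subspace of dimension $d'\ge d_0-n_0$. As long as $w\notin D_{n-1}$, the point $y_n$ depends on $Ue_w$ only through the numbers $\langle Ue_w,y_k\rangle$, $k<n$.

Project these queries onto that subspace and orthonormalize them successively. Given the previous components of $Ue_w$, its remaining part is rotationally invariant. Its components along the resulting vectors are therefore distributed like the first coordinates of a uniform unit vector. So its squared projection onto their span has mean at most $(N+1)/d'$.

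Let $0<\delta\le\delta_0$. By Markov's inequality and a union bound,

$$|\langle Ue_w,y_n\rangle|\le\frac{\delta\|y_n\|}{4W}\qquad(n\le N+1,\ w\notin D_{n-1})\tag{12}$$

except with probability at most $16W^2n_0(N+1)/(\delta^2(d_0-n_0))$.

On the event (12), every modified answer equals the true answer. If $\|y_n\|\ge4W$, the last term of (11) vanishes. Otherwise Lemma 2 confines the sum to $D_{n-1}\cup\partial D_{n-1}$, and the words in this set that end in $i_n$ belong to $D_n$. By induction, the true and modified runs coincide.

It remains to bound the error on this event. If $\|\hat x\|\le4W$, then $X=U^T\hat x$ is within $\delta\sqrt{n_0}$ of $V(D_N)$, and

$$\|\hat x-x^*\|\ge\|X-\xi\|,\qquad F_U(\hat x)\ge f(X).$$

If $\|\hat x\|>4W$, then $\|\hat x-x^*\|\ge\|\xi\|$ and $F_U(\hat x)\ge\psi(\hat x)-MW/2\ge f(0)$. Thus the same inequalities hold with $X=0$.

Both $\|X-\xi\|^2$ and $f(X)$ are Lipschitz on the ball of radius $4W$, and their infima over $V(D_N)$ are at most their values at $0$. Taking $\delta$ small and then $d_0$ large proves each bound on average over $U$, and hence for some $U$. ∎

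## 6 Optimality in the Strongly Convex Case

The constant produced by the construction is

$$a_r=\sup_{0<\beta<1}\frac{1+\beta}{1+\beta^2/(r-1)}=\begin{cases}(1+\sqrt r)/2,&2\le r\le4,\\2(1-1/r),&r\ge4.\end{cases}$$

The supremum is approached at $\beta=\min\{\sqrt r-1,1\}$, and $a_r\ge2(1-1/r)$ for every $r\ge2$. Let $\eta=s\max_i\sqrt{L_i}$, and define

$$a_*=\begin{cases}a_m,&\text{if all the }L_i\text{ are equal},\\2(1-5\eta^{1/3}),&\text{otherwise.}\end{cases}$$

**Theorem 2.** *Let $0<a<a_*$. There is $\alpha_0>0$ such that the following holds for every $0<\alpha\le\alpha_0$ and every $N$, provided the blocks have sufficiently large dimension. For every randomized coordinate method there is $f\in\mathcal F_\alpha$ with $x^*\ne0$ and*

$$\mathbb E\|\hat x-x^*\|^2\ge\frac12\exp\Big(-\frac2{\sqrt a}\,s\sqrt\alpha\,N\Big)\|x^*\|^2.\tag{13}$$

By strong convexity, the objective error obeys a lower bound with the same exponent. Thus $c\le2/\sqrt{a_*}$ in (1). For equal $L_i$, this is less than $2$ for every $m\ge2$. In general it tends to $\sqrt2$ as $\eta\to0$, matching Theorem 1.

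We first choose the blocks on which to build the tree. For a set $I$ of $r\ge2$ blocks, put

$$L_I=\min_{i\in I}L_i,\qquad A=\frac{a_*}{a\,a_rL_I}.$$

**Lemma 5.** *For every probability vector $p$, there is such a set $I$ with $\bar p\sqrt A\le s/\sqrt a$.*

*Proof.* The claim is equivalent to $a_*\bar p^2\le a_rs^2L_I$. If the $L_i$ are equal, take all the blocks.

Otherwise let $\pi_i=s\sqrt{L_i}$ and $\theta=\eta^{1/3}$. Since $a_*>0$, we have $\theta<1/5$. The blocks with $p_i\le(1+\theta)\pi_i$ have total $\pi$-mass at least $\theta/(1+\theta)$. Divide them into classes according to

$$\eta(1+\theta)^{-k-1}<\pi_i\le\eta(1+\theta)^{-k},\qquad k\ge0.$$

Let $I$ be a class of largest cardinality $r$. Then

$$\frac\theta{1+\theta}\le r\eta\,\frac{1+\theta}\theta,$$

so $1/r\le\theta(1+\theta)^2<1/2$. Also $\bar p\le(1+\theta)^2s\sqrt{L_I}$. The claim follows from

$$a_r(1+\theta)^{-4}\ge2\big((1+\theta)^{-4}-\theta\big)\ge2(1-5\theta).\qquad∎$$

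Since $A>1/(a_rL_I)$, the definition of $a_r$ allows us to choose $\beta$, and then $\Lambda$, so that

$$\ell<L_I,\qquad\Lambda(1-\beta)<A.\tag{14}$$

These choices depend on $p$ only through $I$. There are finitely many sets $I$, so all thresholds below can be chosen independently of the method.

*Proof of Theorem 2.* Take

$$\gamma=\sqrt{\alpha/A},\qquad\rho=e^{-\sqrt{\alpha A}},\qquad\xi_k=\rho^k,\qquad\gamma_k=\gamma\rho^k.$$

We verify (9) for small $\alpha$, uniformly in $K$. We may assume that $\rho\ge\beta$ and $\gamma-\alpha\ge\beta\gamma$.

Let $k<K$. Then $B^k=\rho^k\big((\gamma-\alpha)\mathbf e_k-\gamma\rho\,\mathbf e_{k+1}\big)$, and so

$$\begin{aligned}
0\le q(B^k,\mathbf e_j)&\le\gamma\rho^k\beta^{k-j}(1-\beta\rho)&&(j\le k),\\
0\ge q(B^k,\mathbf e_j)&\ge-\gamma\rho^k\beta^{j-k-1}&&(j>k).
\end{aligned}$$

Insert these bounds into the definition of $G^l$, using $\rho^l\beta^{k-l}\le\rho^k$ for $l\le k$. For every $l$, we obtain

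$$q(B^k,G^l)\le\gamma^2\rho^{2k}\Big(1-\beta\rho+\frac\alpha{\gamma(1-\beta)}\Big)=\gamma^2\rho^{2k}\big(1-\beta+o(1)\big).$$

On the other hand,

$$B^k\cdot\xi=\rho^{2k}\big(\gamma(1-\rho^2)-\alpha\big)=\gamma^2\rho^{2k}\big(A+o(1)\big).$$

The terms $o(1)$ tend to zero with $\alpha$ and do not depend on $k$, $l$ or $K$. Hence (14) implies (9) for $k<K$.

For $k=K$, we have $B^K\cdot\xi=(\gamma-\alpha)\rho^{2K}$ and $q(B^K,G^l)\le\gamma^2\rho^{2K}$. Since $\gamma-\alpha>\Lambda\gamma^2$ for small $\alpha$, condition (9) holds here too. The other hypotheses of Lemma 4 also hold for small $\alpha$.

If $X\in V(D_N)$, then $X_k=0$ for $k>J_N$. Therefore

$$\frac{\|X-\xi\|^2}{\|\xi\|^2}\ge\mathbb E_\omega\frac{\sum_{J_N<k\le K}\rho^{2k}}{\sum_{k\le K}\rho^{2k}}\ge\mathbb E_\omega\rho^{2J_N}-\rho^{2K}.$$

By Jensen's inequality and Lemmas 3 and 5,

$$\mathbb E\rho^{2J_N}\ge\rho^{2(N\bar p+1)}\ge\rho^2\exp\Big(-\frac2{\sqrt a}\,s\sqrt\alpha\,N\Big).$$

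For small $\alpha$ we have $\rho^2\ge3/4$. Choosing $K$ large and applying Lemma 4 with small $\varepsilon$ gives (13). ∎

## 7 Optimality in the Convex Case

For $\alpha=0$, the known bound [4, 5] is

$$\mathbb Ef(x_N)-f(x^*)\le\frac{2\|x^*\|^2}{s^2(N+1)^2}.\tag{15}$$

We recall why it follows from sufficient decrease alone. Let $x_0=z_0=0$, $p_i=s\sqrt{L_i}$, $\tau_n=2/(n+2)$ and $g_n=\nabla_if(x_n')/p_i$, and iterate

$$x_n'=(1-\tau_n)x_n+\tau_nz_n,\qquad z_{n+1}=z_n-\frac{s^2}{\tau_n}g_n,\qquad x_{n+1}=x_n'-\frac{\nabla_if(x_n')}{L_i}.$$

Sufficient decrease and convexity give

$$f(x_{n+1})-f(x^*)\le(1-\tau_n)\big(f(x_n)-f(x^*)\big)+\tau_n\langle\nabla f(x_n'),z_n-x^*\rangle-\frac{s^2}2\|g_n\|^2.$$

Multiply by $s^2/\tau_n^2$ and add $\frac12\|z_{n+1}-x^*\|^2$. The gradient terms cancel in expectation. Since $\tau_0=1$ and $(1-\tau_n)/\tau_n^2\le1/\tau_{n-1}^2$, summation gives (15).

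The same tree shows that the constant in (15) is asymptotically sharp.

**Theorem 3.** *Let $0<a<a_*$. For all sufficiently large $N$, the following holds provided the blocks have sufficiently large dimension. For every randomized coordinate method there is $f\in\mathcal F_0$ with a minimizer $x^*\ne0$ such that*

$$\mathbb Ef(\hat x)-f(x^*)\ge\frac{a\|x^*\|^2}{s^2N^2}.\tag{16}$$

*Proof.* Fix $a'\in(a,a_*)$, and choose $I,A,\beta,\Lambda$ as in Section 6 with $a'$ in place of $a$. Take

$$\xi_k=A,\qquad\gamma_k=\frac1{k+k_0},$$

where $k_0$ is so large that

$$\gamma_{k+1}\ge\beta\gamma_k\ \text{ for all }k,\qquad\Lambda\Big(1-\beta+\frac1{k_0}\Big)<A,\qquad a'\Big(1-\frac\Lambda{2Ak_0}\Big)>a.$$

Now $G^l=\gamma_l\mathbf e_l$ for $l\le K$. Let $k<K$, so that $B^k\cdot\xi=A\gamma_k\gamma_{k+1}$. If $l>k$, then $q(B^k,G^l)\le0$. If $l\le k$, then

$$q(B^k,G^l)=\gamma_l\beta^{k-l}(\gamma_k-\beta\gamma_{k+1})\le\gamma_k\gamma_{k+1}\Big(1-\beta+\frac1{k_0}\Big).$$

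For $k=K$, we have $\Lambda q(B^K,G^l)\le\Lambda\gamma_K^2<A\gamma_K=B^K\cdot\xi$. This proves (9).

Fix the sampled blocks and let $X\in V(D_N)$. Placing unit mass at $\min\{J_N+1,K+1\}$ defines a stopping rule. Using it in (7) gives

$$f(X)\ge\mathbb E_\omega\Big[\mathbf 1\{J_N<K\}\Big(A\gamma_{J_N+1}-\frac\Lambda2\gamma_{J_N+1}^2\Big)\Big]\ge\Big(A-\frac\Lambda{2k_0}\Big)\frac{\mathbb P_\omega(J_N<K)}{K+k_0}.$$

Choose

$$K=\Big\lceil\frac{sN}{\sqrt{a'A}}+N^{2/3}\Big\rceil+r.$$

Lemmas 3 and 5 give $\mathbb P(J_N\ge K)\le r^2N^{-1/3}$. Since $\|\xi\|^2=KA^2$,

$$\frac{\mathbb E\inf_{V(D_N)}f}{\|\xi\|^2}\ge\Big(1-\frac\Lambda{2Ak_0}\Big)\frac{1-r^2N^{-1/3}}{AK(K+k_0)}=\Big(1-\frac\Lambda{2Ak_0}\Big)\frac{a'-o(1)}{s^2N^2}.$$

For large $N$, this strictly exceeds $a/(sN)^2$. Lemma 4 completes the proof. ∎

## 8 Scalar Coordinates

High-dimensional blocks allowed us to hide the tree from arbitrary methods. For the usual methods, scalar coordinates are enough.

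Following [18], call a method *zero-respecting* if its queries and output are supported on coordinates in which it has already received a nonzero partial derivative. When started at the origin, the scheme (4) and the randomly sampled schemes of [1, 4, 5] have this property.

**Theorem 4.** *Let all blocks be one-dimensional, let $L_i=L$, and let $N=Tm$ for a positive integer $T$. Fix $0<a<2$.*

*(i) There is $\alpha_0>0$ such that, for $0<\alpha\le\alpha_0$, every $T$ and all sufficiently large $m$, every zero-respecting randomized coordinate method satisfies (13) on some $f\in\mathcal F_\alpha$ with $x^*\ne0$.*

*(ii) For every sufficiently large $T$ and all sufficiently large $m$, every such method satisfies (16) on some $f\in\mathcal F_0$ with $x^*\ne0$.*

*Proof.* Choose $r$ and $a'$ with $a<a'<a_r$, and put $A=1/(a'L)$. Build the tree on an abstract alphabet of $r$ letters, with $\beta$ and $\Lambda$ satisfying (14) for $L_I=L$. Use the sequences $\xi_k,\gamma_k$ from Theorem 2 in case (i), and those from Theorem 3 in case (ii). The depth $K$ will not depend on $m$.

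Identify the $n_0=\dim\mathcal H$ vectors $e_w$ with the $n_0$ least likely coordinates, and add $\frac\alpha2x_i^2$ for each remaining coordinate. By Lemma 1, the resulting function lies in $\mathcal F_\alpha$ when $\alpha+\ell\le L$. Each tree coordinate is drawn with probability at most $1/(m-n_0)$.

Redefine $D_n$ by adding a word of $\partial D_{n-1}$ only when its own coordinate is drawn. Lemma 2 and induction show that the output of a zero-respecting method lies in $V(D_N)$.

For each $\omega$, the number $J_N$ of its prefixes in $D_N$ is stochastically dominated by a binomial variable with parameters $N$ and $1/(m-n_0)$. For large $m$, this binomial variable has mean and variance at most $T+1$. Note also that $sN=T/\sqrt L$.

In case (i), Jensen's inequality gives $\mathbb E\rho^{2J_N}\ge\rho^{2(T+1)}$. The last step of the proof of Theorem 2 then applies, with $K$ large in terms of $T$ and $\alpha$.

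In case (ii), take $K=\lceil T+T^{2/3}\rceil+1$. Chebyshev's inequality gives $\mathbb P(J_N\ge K)\le(T+1)T^{-4/3}$, and the last step of the proof of Theorem 3 applies. ∎

## 9 Conclusion

For many independently sampled blocks, coordinate smoothness gives no leading-order gain beyond sufficient decrease. In the strongly convex case the optimal exponent is $\sqrt2\,s\sqrt\alpha$, attained with damping $3\sqrt{\alpha/2}$. In the convex case, the classical method already has the optimal constant.

Two questions remain open. First, for a fixed number $m\ge2$ of equally smooth blocks, our upper and lower bounds differ by a factor $1+O(1/m)$, and we do not know the exact constants. Second, Lemma 3 relies on independent sampling from a fixed distribution. Our results do not decide whether sampling without replacement, or adaptively, can improve the worst-case constant.
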